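# THE APPROXIMATION THRESHOLD OF PARTS GROUPING FOR LARGE TOOL MAGAZINES

Claude

*Autonomous unpublished manuscript*

**Abstract** The parts processed on an NC machine tool must be divided into as few families as possible, each needing at most $k$ tools. Two classical methods repeatedly select a best tool module or solve a set covering LP by column generation. We determine, asymptotically in $k$, the worst case of this LP and the best ratio attainable in polynomial time. The worst-case integrality gap is $(\ln 2+o(1))k$. For every $\varepsilon>0$ and every sufficiently large fixed $k$, approximation within $(\ln 2-\varepsilon)k$ is NP-hard. Hence, unless P = NP, repeated selection of a best module has the optimal ratio, including its leading constant. If every part fills about a fraction $\alpha$ of the magazine, $\ln 2$ is replaced by the entropy of $\alpha$.

## 1. Introduction

The magazine of an NC machine tool holds at most $k$ tools, and reloading it interrupts production. Hirabayashi, Suzuki and Tsuchiya [8] therefore posed the *optimal parts grouping problem* (OPGP): process all parts with the fewest *tool modules*, that is, sets of at most $k$ tools. They suggested two methods. The *repeated method* selects a module that processes the most remaining parts, deletes those parts, and continues. The second method generates columns for a set covering problem (Q). They also reported that a typical part occupies 40–60% of the magazine.

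We ask how the worst case of the repeated method, and of the LP bound, depends on the magazine size and on this load. We also ask whether any efficient method can do better. There is reason to hope so, because the columns of (Q) are not arbitrary: every set of $k$ tools is available.

The OPGP is also called the job grouping problem [12]. Crama and Oerlemans [1] found the LP bound very strong in computation. Goldschmidt et al. [7] showed, mainly for parts with two tools, that the special structure does improve on general set covering algorithms. Crama and van de Klundert [2] proved that several heuristics behave poorly, and obtained negative results through relations with clique and set covering problems.

The standard embedding of set covering uses $k+1$ tools, one for each set, and lets an element use the tools of the sets that miss it. Taking all $\alpha k$-subsets as parts gives an integrality gap of about $\alpha(1-\alpha)k\le k/4$. For fixed $k$, however, this embedding yields only finitely many instances, and one extra slot makes all of them trivial. The hardness of covering by sets of bounded size [13] does not transfer directly either, since it is not clear how to express those sets by few tools without creating other useful modules.

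Let $H(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$. We show that, for large fixed $k$ and load close to $\alpha$, both the integrality gap and the threshold of NP-hard approximation are asymptotically $H(\alpha)k$. The lower bounds survive an enlargement of the magazine by a small constant fraction. Since $H(0.4)\approx0.673$ and $H(0.5)=\ln2\approx0.693$, the loads reported in [8] are those with the worst guarantee.

Our reduction follows the pattern of Feige [3] and uses the symmetry of 3-colorings as in [4]. It also uses a second moment argument of the kind known for random satisfiability [6], weak regularity [5], and Rödl's nibble [11]. The new steps are a random grid which identifies the relevant sets with only $o(k)$ tools, and a product construction which makes unintended modules useless.

## 2. Description of the Problem

Let $M$ be the set of tools, $N$ the set of parts, and $I(j)\subset M$ the tools of part $j$, with $|I(j)|\le k$. Parts with the same tools are merged. The *load* of $j$ is $|I(j)|/k$. With $Z$ ranging over all modules, the OPGP is

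$$
(Q)\qquad \text{minimize }\sum_Z y_Z\quad\text{subject to}\quad \sum_{Z\supset I(j)}y_Z\ge1\ \ (j\in N),\qquad y_Z\in\{0,1\}.
$$

We write $(\bar Q)$ for the LP relaxation and $z(\cdot)$ for optimal values. The upper bound is classical.

**Theorem 1.** The repeated method uses at most $(1+k\ln2)\,z(\bar Q)$ modules. If all loads lie in an interval $\mathcal I$, it uses at most $(k\max_{\mathcal I}H+\ln(k+1)+1)\,z(\bar Q)$ modules. For fixed $k$ it runs in polynomial time.

Proof: The method is the greedy algorithm for (Q). By [9], it uses at most $(1+\ln\Delta)z(\bar Q)$ modules if no module processes more than $\Delta$ parts. Now use $\Delta\le2^k$ and $\binom ki\le e^{kH(i/k)}$. For fixed $k$, all modules can be enumerated. □

We use two published results.

**(F1)** [4] There is a constant $\psi>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from *far* ones. A 5-regular graph is far if every 3-coloring leaves at least a fraction $\psi$ of its edges monochromatic. We take $\psi\le1/5$, so that $K_6$ is far.

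**(F2)** [10] If a two-player one-round game has value at most $1-\delta$, its $t$-fold parallel repetition has value at most $e^{-c_0t}$. Here $c_0>0$ depends only on $\delta>0$ and the number of possible answers.

**Theorem 2.** Let $0<\alpha<1$ and $\varepsilon>0$. There is $\varepsilon'>0$ such that, for every sufficiently large fixed $k$, a 5-regular graph $G$ can be transformed in polynomial time into an OPGP and a number $B>0$ with the following properties.

(1) All parts have the same load, which is within $\varepsilon$ of $\alpha$.

(2) $z(\bar Q)\le B$.

(3) If $G$ is 3-colorable, then $z(Q)\le B$.

(4) If $G$ is far, then at least $(H(\alpha)-\varepsilon)kB$ modules are needed, even if each may contain $(1+\varepsilon')k$ tools.

**Corollary 1.** For large fixed $k$ and loads within $\varepsilon$ of $\alpha$, the integrality gap is at least $(H(\alpha)-\varepsilon)k$, and approximation within any smaller factor is NP-hard. With unrestricted loads, the worst-case gap is $(\ln2+o(1))k$. Unless P = NP, so is the best ratio attainable in polynomial time for fixed $k$.

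Proof: Apply Theorem 2 with $G=K_6$ for the gap, and with (F1) for the hardness. Then take $\alpha=1/2$ and compare with Theorem 1. □

The remaining sections prove Theorem 2, with $3\varepsilon$ in place of a small $\varepsilon$. Section 3 shows that certain random coverings fail unless they are expensive. Section 4 connects this with 3-coloring in an ideal model, where choices are independent. Section 5 realizes the model on a grid, and Section 6 expresses it by tools. Asymptotic notation refers to $k\to\infty$ unless stated otherwise.

## 3. Covering by Random Blocks

Fix integers $g>g'\ge1$ with $|g'/g-\alpha|\le\varepsilon$ and $\ln\binom g{g'}\ge(H(\alpha)-\varepsilon)g$. Put

$$
d=\lfloor(1-\varepsilon)k/g\rfloor,\quad t=\lceil k^{1/2}\rceil,\quad r=\lceil k^{3/5}\rceil,\quad P=\binom g{g'}^{r},\quad R=\exp(k^{4/5}).
$$

Take $d$ groups of $g$ *basic tools*. Let $U$ consist of all $x=(x_1,\dots,x_d)$, where $x_i$ is a $g'$-subset of group $i$. We also regard $x$ as a set of tools. Then $L=\ln|U|$ satisfies $(H(\alpha)-2\varepsilon)k\le L\le k$ and $d\le2L$.

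An $r$-subset $T$ of $[d]=\{1,\dots,d\}$ partitions $U$ into $P$ *blocks*, according to the value of $x_T$. The *tools of a block* are the prescribed $x_i$ for $i\in T$, together with all tools of the other groups. Thus $x$ lies in a block exactly when it uses only tools of that block.

A set $\{x\in U\mid x\subset Z\}$ is *thin* if $Z$ lacks at least $k^{9/10}$ basic tools. A family of blocks *nearly covers* $U$ if the rest of $U$ lies in at most $R$ thin sets.

Let $\Sigma$ be a finite set, and let $h_a(\beta)\in[0,1]$ be given for $a\in\Sigma$ and all blocks $\beta$. Choose $T_1,\dots,T_t$ independently and uniformly. Independently for each $a$, choose $j(a)\in[t]$ uniformly, and *mark* each block $\beta$ of $T_{j(a)}$ independently with probability $h_a(\beta)$. Call $\beta$ *mild* if

$$
\sum_a h_a(\beta)\le(1-\varepsilon)L\quad\text{and}\quad\max_a h_a(\beta)\le1/k .
$$

**Lemma 1.** If at least a fraction $1/k$ of all blocks are mild, then with probability at least $k^{-2t-1}$ the marked blocks do not nearly cover $U$.

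Proof: Let $\beta_j(x)$ be the block of $T_j$ containing $x$. Call $x$ *good* if all $\beta_j(x)$ are mild. For uniform $x$, each $\beta_j(x)$ is a uniform block, and given $x$ these blocks are independent and identically distributed. By Jensen's inequality, $x$ is good with probability at least $k^{-t}$.

Condition on the $T_j$, and let $x$ be good. The label $a$ marks a block containing $x$ with probability $p_a(x)=t^{-1}\sum_jh_a(\beta_j(x))\le1/k$. So $x$ lies in no marked block with probability

$$
\pi(x)=\prod_a(1-p_a(x))\ge e^{-1-(1-\varepsilon)L}.
$$

Put $Y(x)=1/\pi(x)$ if $x$ is good and lies in no marked block, and $Y(x)=0$ otherwise. Then $\mathbb EY(x)=\Pr(x\text{ is good})$, and always

$$
\mathbb E\,Y(x)Y(x')\le e^{1+(1-\varepsilon)L}.\tag{3.1}
$$

For good $x,x'$, let $p_a(x,x')$ be the probability, given the $T_j$, that the blocks marked by $a$ cover both. Let $m$ be the number of $j$ with $\beta_j(x)=\beta_j(x')$. Mildness gives

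$$
\sum_ap_a(x,x')\le L/k+mL/t\le1+m\sqrt k .
$$

The label $a$ covers neither point with probability at most $(1-p_a(x))(1-p_a(x'))(1+2p_a(x,x'))$. Hence the conditional mean of $Y(x)Y(x')$ is at most $e^{2+2m\sqrt k}$.

Fix $0<\delta<1/2$ with $2H(\delta)+3\delta<\varepsilon$. If $x,x'$ differ in more than $\delta d$ groups, they share a block of $T_j$ with probability at most $e^{-\delta r}$. Therefore

$$
\mathbb E\,Y(x)Y(x')\le e^2\bigl(1+e^{2\sqrt k-\delta r}\bigr)^t\le8.\tag{3.2}
$$

For given $x$, at most $e^{(2H(\delta)+\delta)L}$ points $x'$ are closer than this.

Independently of everything else, put each group into a set $T^*$ with probability $\delta$, and fix uniform values on $T^*$. Let $U^*\subset U$ consist of the points with these values. With probability at least $1/2$ we have $|T^*|\le2\delta d$, and thus $|U^*|\ge e^{(1-2\delta)L}$. Given such a $T^*$, the average $\bar Y$ of $Y$ over $U^*$ has $\mathbb E\bar Y\ge k^{-t}$. By (3.1) and (3.2),

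$$
\mathbb E\bar Y^2\le8+e^{1+(2H(\delta)+3\delta-\varepsilon)L}\le9 .
$$

By the Cauchy–Schwarz inequality, $U^*$ contains a point outside all marked blocks with probability at least $k^{-2t}/18$.

Suppose that the marked blocks nearly cover $U$, and fix $R$ or fewer thin sets containing the rest. Each thin set lacks a tool in at least $k^{9/10}/g$ groups. Hence $U^*$ meets one of these sets with probability at most $R(1-\delta/g)^{k^{9/10}/g}=o(k^{-2t})$. Subtracting this from $k^{-2t}/18$ proves the lemma. □

## 4. The Ideal Model

Let $G$ be 5-regular with vertex set $V$. Replace each edge by two opposite arcs. By König's theorem, the arcs can be numbered by $\mathbb Z_5$ so that each vertex is the tail of one arc, and the head of one arc, of each number. Write $u^0,u^1$ for the tail and head of an arc $u$, and $\#u$ for its number. We identify $u$ with $(u^0,\#u)$, so that the set of arcs is $A=V\times\mathbb Z_5$.

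For a *class* $\kappa=(\sigma,i)\in\{0,1\}\times\mathbb Z_5$ and a pair $\varphi=(\varphi^0,\varphi^1)$ of distinct colors from $[3]$, define

$$
\vartheta_{\kappa,0}(u)=(u^\sigma,\#u+i),\quad \mathrm{pr}_{\kappa,0}\varphi=\varphi^\sigma,\qquad
\vartheta_{\kappa,1}(u)=u,\quad \mathrm{pr}_{\kappa,1}\varphi=\varphi .
$$

Each $\vartheta_{\kappa,w}$ is a permutation of $A$.

Consider the following game, with $u,\kappa$ and $w\in\{0,1\}$ uniform. The first player sees $(u,\kappa)$ and answers $\varphi$. The second sees $(\vartheta_{\kappa,w}(u),w)$ and answers $a$. They win if $\mathrm{pr}_{\kappa,w}\varphi=a$.

The second player's answers for $w=0$ form five colorings of $G$. If $G$ is far, then with probability at least $\psi$ the arc $u$ is monochromatic in the coloring numbered $\#u+i$. In that case at least one of the four pairs $(\sigma,w)$ loses. So the value is at most $1-\psi/4$.

From now on $u,\kappa,\varphi,w$ are $t$-tuples, and the maps act coordinatewise. Let $\Sigma_w$ be the range of $\mathrm{pr}_{\kappa,w}$; each of its elements has $6^t/|\Sigma_w|$ preimages. By (F2), the repeated game has value at most $e^{-c_0t}$ for far $G$.

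A *type* is a triple $\tau=(\kappa,\varphi,\beta)$, where $\beta$ is a block. Let $\mathcal T$ be the set of types. A random *plan* for $w$ consists of the following independent uniform choices:

- sets $T_1,\dots,T_t$ and indices $j(a)$, $a\in\Sigma_w$, as in Section 3;
- a class $\kappa(a,\beta)$ for each $a\in\Sigma_w$ and each block $\beta$ of $T_{j(a)}$.

For each such pair $(a,\beta)$, the plan *demands* the types $(\kappa,\varphi,\beta)$ with $\kappa=\kappa(a,\beta)$ and $\mathrm{pr}_{\kappa,w}\varphi=a$. It demands $6^tP$ types in all. For every $w$, a given type is demanded with probability $\rho=10^{-t}\binom dr^{-1}$, and $\rho|\mathcal T|=6^tP$.

Let $D$ be a multiple of $2^t$. Put $\mathcal D=\{0,1\}^t\times[D/2^t]$, $\Omega=[q]^{\mathcal D}$ and $n=q^{D-1}$. For each *direction* $e\in\mathcal D$, the grid $\Omega$ splits into $n$ *$e$-lines*, along which only the coordinate $y_e$ varies.

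A *site* is a pair $(v,\ell)$ of $v\in A^t$ and a line $\ell$. If $\ell$ has direction $(w,i)$, its plans are plans for $w$, and the *owner* of the type $(\kappa,\varphi,\beta)$ at this site is $\vartheta_{\kappa,w}^{-1}(v)$.

Put $\Theta=k^{2t+2}$. The *cost* of a set of types is its size divided by $P$, plus a penalty $\Theta$ if its blocks do not nearly cover $U$.

**Lemma 2.** Let $G$ be far, and let $f_{u,\tau}:\Omega\to[0,1]$ be arbitrary. Choose a uniform site $(v,\ell)$ and a random plan. Select each demanded type $\tau$ independently with probability $f_{u,\tau}(\ell)$, the mean of $f_{u,\tau}$ on $\ell$, where $u$ is the owner of $\tau$. Then the expected cost is at least $(1-\varepsilon)(1-3/k)L$.

Proof: Fix a site. Let $h_a(\beta)$ be the probability that some type demanded for $(a,\beta)$ is selected, given that $\beta$ is a block of $T_{j(a)}$. The blocks of the selected types are then distributed as the marked blocks of Lemma 1. Moreover,

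$$
h_a(\beta)\le m_a(\beta):=\mathbb E_\kappa\sum_{\varphi:\ \mathrm{pr}_{\kappa,w}\varphi=a}f_{\vartheta_{\kappa,w}^{-1}(v),(\kappa,\varphi,\beta)}(\ell).
$$

The first term of the cost has mean $\mathbb E_\beta\sum_am_a(\beta)$. Its average over the sites is

$$
\mu=\mathbb E_{u,\kappa,\beta,y}\sum_\varphi f_{u,(\kappa,\varphi,\beta)}(y).
$$

We may assume that $\mu\le L\le k$.

Fix $\beta$, $y\in\Omega$ and $i\in[D/2^t]$. Let the second player answer $(v,w)$ by a label maximizing $h_a(\beta)$ at the site $(v,\ell)$, where $\ell$ is the $(w,i)$-line through $y$. Ties are broken by a fixed order. Given $(u,\kappa)$, let $\mathrm{ag}(\varphi)$ be the fraction of $w$ for which the answer $\varphi$ wins. Then $\mathbb E_{u,\kappa}\max_\varphi\mathrm{ag}(\varphi)\le e^{-c_0t}$.

Put $l=\lceil\log_2(2k^6)\rceil$. Two answers differing in at least $l$ coordinates win together for at most a fraction $2^{-l}$ of the $w$. By inclusion and exclusion, there cannot be $2k^3$ answers with $\mathrm{ag}\ge k^{-3}$ at pairwise distance at least $l$. So at most $2k^3(6t)^l=e^{O(\ln^2k)}$ answers have $\mathrm{ag}\ge k^{-3}$. Averaging over $\beta,y,i$, we obtain

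$$
\mathbb E_{v,\ell,\beta}\max_ah_a(\beta)\le\mathbb E\sum_\varphi f_{u,(\kappa,\varphi,\beta)}(y)\,\mathrm{ag}(\varphi)\le\mu k^{-3}+e^{O(\ln^2k)-c_0t}\le2k^{-2}.
$$

Let $\theta(v,\ell)$ be the fraction of blocks with $\max_ah_a(\beta)>1/k$. Its average is thus at most $2/k$.

If a fraction $1/k$ or more of the blocks are mild at a site, Lemma 1 gives an expected penalty of at least $k\ge L$. At any other site, the first term of the cost has mean at least $(1-\varepsilon)L(1-1/k-\theta(v,\ell))$. Averaging over the sites completes the proof. □

## 5. Construction of the Layout

Put

$$
K=6^t+\Theta,\quad\gamma=\frac1{k^2K|\mathcal T|},\quad J=\frac k\gamma,\quad\nu=|\mathcal T|J,\quad C=2^t\nu,\quad D=2^t(25C/\gamma^2)^2 .
$$

The cost of a set of demanded types is at most $K$, and $\ln D=O(r\ln k)$. For large $q$ we construct a *layout*, which does not depend on $G$.

(step 1) Give each line an independent random plan.

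(step 2) For each type $\tau$ in turn, perform rounds $i=0,\dots,J-1$. A line is *free* if it demands $\tau$ and contains no point drawn for $\tau$ in an earlier round. In round $i$, draw $\lfloor\gamma\rho e^{-\gamma i}n\rfloor$ points independently and uniformly from those whose $D$ lines are all free.

(step 3) Let $X_\tau$ be the list of points drawn for $\tau$. Call a line *full* if it contains exactly one entry of $X_\tau$ for every type $\tau$ that it demands.

A *candidate* is a triple $(u,\tau,y)$, where $u\in A^t$ and $y$ is an entry of $X_\tau$. Since $|X_\tau|\le(1+\gamma)\rho n$, the set $\mathcal S$ of candidates satisfies

$$
|\mathcal S|\le(1+\gamma)\,6^tP|A|^tn.\tag{5.1}
$$

A site $(v,\ell)$ is *full* if $\ell$ is full. Its *members* are the candidates $(u,\tau,y)$ such that $y\in\ell$ and $u$ is the owner of $\tau$. There is one member for each demanded type.

We will show that an arbitrary selection of candidates costs almost as much as an independent one. In Lemma 3, its preliminaries and the proof of Lemma 4, $o(\cdot)$ refers to $q\to\infty$ with all other parameters fixed.

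A *cylinder* is a subset of $\Omega$ whose membership is independent of some two coordinates. A *cell* is an intersection of cylinders. There are at most $2^{D^2q^{D-2}}=e^{o(n)}$ cells. A function has *complexity* at most $m$ if it is constant on the members of a partition of $\Omega$ into at most $m$ cells. So there are $e^{o(n)}$ functions $\Omega\to\{0,1\}$ of bounded complexity.

Put $\|F\|=\max_\Gamma|\mathbb E[F1_\Gamma]|$, where $\Gamma$ ranges over the cells. We regard functions of $e$-lines as functions on $\Omega$. If each $F_e$ is a function of $e$-lines and $|F_e|\le1$ for $e\ne e_0$, then for every cell $\Gamma$,

$$
\Bigl|\mathbb E\Bigl[1_\Gamma\prod_eF_e\Bigr]\Bigr|\le2^D\|F_{e_0}\|.\tag{5.2}
$$

To see this, fix $y_{e_0}$. Each other $F_e$ then ignores two coordinates, so it is a difference of two averages of indicators of cylinders.

Consider one round. Let $\Lambda_e$ be the set of free $e$-lines, and suppose that $\|1_{\Lambda_e}-\rho_0\|=o(1)$ for all $e$, where $\rho_0>0$ is fixed. Let $X$ consist of the $\lfloor\gamma\rho_0n\rfloor$ points drawn.

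A *test* is a family of $[-1,1]$-valued functions $F_e^\xi$ of $e$-lines, for $e\in\mathcal D$ and $\xi\in\{0,1\}$, which vanish outside $\Lambda_e$. Write $F^\xi=D^{-1}\sum_eF_e^\xi$.

**Lemma 3.** Fix at most $e^{Cn}$ tests before $X$ is drawn. With probability $1-o(1)$, the following hold.

(1) For each $e$, the set $\Lambda'_e$ of free $e$-lines missed by $X$ satisfies $\|1_{\Lambda'_e}-\rho_0e^{-\gamma}\|=o(1)$.

(2) For each test there is $f:\Omega\to\{0,1\}$, of complexity bounded in terms of $D$ and $\rho_0$, such that

$$
\frac1n\sum_{y\in X}\min_\xi F^\xi(y)\ge\gamma\,\mathbb E_yF^{f(y)}(y)-\gamma^2 .
$$

Proof: Let $\mathbb E_*$ denote the mean over points whose lines are all free. Replace the factors $1_{\Lambda_e}$ by $\rho_0$ one at a time, using (5.2). This shows that these points have density $\rho_0^D+o(1)$. It also shows that

$$
\rho_0\,\mathbb E_*[1_\Gamma F_e]=\mathbb E[1_\Gamma F_e]+o(1),\tag{5.3}
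$$

uniformly over cells $\Gamma$ and functions $|F_e|\le1$ of $e$-lines vanishing outside $\Lambda_e$.

(1) By (5.3) with $\Gamma=\Omega$, all but $o(n)$ free $e$-lines contain a given draw with probability $(1+o(1))/(\rho_0n)$. Each of them is missed with probability $e^{-\gamma}+o(1)$. For a fixed cell, changing one draw changes $\mathbb E[1_{\Lambda_e'}1_\Gamma]$ by at most $1/n$. The bounded differences inequality and a union bound over the cells give (1).

(2) Let $\zeta>0$ be small in terms of $D$ and $\rho_0$. We first write

$$
F_e^\xi=1_{\Lambda_e}\bar F_e^\xi+\Delta_e^\xi,\qquad\|\Delta_e^\xi\|\le\zeta,
$$

where $\bar F_e^\xi$ is a $[-1,1]$-valued function of $e$-lines of bounded complexity.

Start with the trivial partition of $\Omega$. On each member, let $\bar F_e^\xi$ be the mean of $F_e^\xi$ over its intersection with $\Lambda_e$, or $0$ if this is empty. If $\|\Delta_e^\xi\|>\zeta$, fixing $y_e$ suitably gives a witnessing cell independent of $y_e$. Refining by its at most $D^2$ cylinders increases $\mathbb E[1_{\Lambda_e}(\bar F_e^\xi)^2]$ by more than $\zeta^2$. So the process stops within $\zeta^{-2}$ refinements.

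Let $\bar F^\xi$ and $\Delta^\xi$ denote the averages over $e$. Since $|\Delta_e^\xi|\le2$, and $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E_*e^{\pm\sqrt D\Delta^\xi}\le\mathbb E_*\prod_e\Bigl(1+\frac4D\pm\frac{\Delta_e^\xi}{\sqrt D}\Bigr)\le e^4+1 .
$$

For the last inequality, expand the product. By (5.2), every term containing some $\Delta_e^\xi$ is at most $\zeta$ times a constant depending on $D$ and $\rho_0$.

Thus $\mathbb E_*e^{\sqrt D|\Delta^\xi|}\le e^5$, and $\mathbb E_*|\Delta^\xi|\le5/\sqrt D$. By Markov's inequality and $|X|\le n$,

$$
\frac1n\sum_{y\in X}|\Delta^\xi(y)|\le\frac{C+6}{\sqrt D}
$$

fails with probability at most $e^{-(C+1)n}$. So we may assume it for all tests and both $\xi$. By Hoeffding's inequality, we may also assume that $|X\cap\Gamma|=|X|\,\mathbb E_*1_\Gamma+o(n)$ for all cells.

Let $f(y)$ minimize $\bar F^\xi(y)$ over $\xi$. Both $f$ and $\bar F^f$ have bounded complexity. Therefore

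$$
\frac1n\sum_{y\in X}\min_\xi F^\xi(y)\ge\gamma\rho_0\mathbb E_*\bar F^f-\frac{2C+12}{\sqrt D}-o(1)\ge\gamma\rho_0\mathbb E_*F^f-\frac{2C+22}{\sqrt D}-o(1).
$$

Applying (5.3) to the cells of $f$ gives $\rho_0\mathbb E_*F^f=\mathbb EF^f+o(1)$. Finally, $25C/\sqrt D\le\gamma^2$. □

For $\mathcal C\subset\mathcal S$, let $\mathrm{fail}(\mathcal C)$ be the fraction of all sites which are full and whose members in $\mathcal C$ have blocks that do not nearly cover $U$.

**Lemma 4.** There is a layout such that, for every far $G$ and every $\mathcal C\subset\mathcal S$,

$$
\frac{|\mathcal C|}{P|A|^tn}+\Theta\,\mathrm{fail}(\mathcal C)\ge(1-\varepsilon)L-9 .
$$

Proof: At a full site, charge the cost of the types of its members in $\mathcal C$. At other sites, charge $0$. There are $|A|^tDn$ sites, and each candidate is a member of at most $D$. So it suffices to bound the average charge from below.

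Number all rounds $1,\dots,\nu$. A *virtual* version of a round for $\tau$ is specified by functions $f_u:\Omega\to\{0,1\}$, $u\in A^t$. It acts at a site as follows. If the line is still free, then with probability $\gamma$ it receives a uniform point $y$ of itself. The type $\tau$ is then selected if $f_u(y)=1$, where $u$ is its owner.

Let $\Psi_i$ be the average expected charge when rounds $1,\dots,i$ are real and the later rounds are virtual. Fullness is judged from the points, real or virtual, that the line has received. We choose the functions backwards, starting at round $\nu$, all of bounded complexity, so that

$$
\Psi_i\ge\Psi_{i-1}-4K\gamma^2.\tag{5.4}
$$

Let round $i$ belong to $\tau=(\kappa,\varphi,\beta)$, and fix $u$. For a free line $\ell$ of direction $e=(w,\cdot)$, consider the site $(\vartheta_{\kappa,w}(u),\ell)$, with earlier rounds real and later rounds virtual. Let $KF_e^\xi(\ell)$ be its expected charge if round $i$ gives it one point, minus its expected charge if round $i$ gives it none. Here $\xi=1$ means that $\tau$ is selected, and $\xi=0$ that it is not. This defines a test.

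Given the plans and the earlier rounds, this test is determined by the following data for each of the $2^t$ values of $w$:

- one bit for each earlier draw, telling whether its owner's candidate is in $\mathcal C$;
- one function of bounded complexity for each later round.

Over all $G$, $\mathcal C$ and $u$, there are thus at most $2^{2^t\nu n}e^{o(n)}\le e^{Cn}$ possible tests. They can be listed before round $i$ is drawn.

The hypothesis on the free lines holds in the first round of each type, by Hoeffding's inequality and a union bound over cells. Lemma 3(1) carries it to the next round. So, with probability $1-o(1)$, the conclusions of Lemma 3 hold in all $\nu$ rounds. Take for $f_u$ the function of Lemma 3(2).

By Lemma 3(1), the draws of round $i$ meet $(1-e^{-\gamma})\rho_0n+o(n)$ lines in each direction. Hence at most $(\gamma^2+o(1))n$ of them share their $e$-line with another draw.

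Compare with the process that omits round $i$. The real round changes the average charge by at least

$$
K\,\mathbb E_u\Bigl[\frac1n\sum_{y\in X}\min_\xi F^\xi(y)\Bigr]-2K(\gamma^2+o(1)),
$$

where the last term allows for the shared lines. The virtual round changes it by exactly $K\gamma\,\mathbb E_u\mathbb E_yF^{f_u(y)}(y)$. Now (5.4) follows from Lemma 3(2). Summing, the true average charge satisfies $\Psi_\nu\ge\Psi_0-4/k$.

In $\Psi_0$ all rounds are virtual, and only the plans remain from the layout. For fixed $v$ and direction, there are $e^{o(n)}$ possible choices of the relevant functions. For each choice, the expected charges of the $n$ lines lie in $[0,K]$ and depend on independent plans. By Hoeffding's inequality, with probability $1-o(1)$, replacing the plans by fresh random ones changes $\Psi_0$ by $o(1)$, for all choices at once.

In the virtual process, a line becomes full with probability $(1-(1-\gamma)^J)^{6^tP}\ge1-1/k$, whatever its plan. Conditioned on this, the demanded types are selected independently. Their probabilities are $f_{u,\tau}(\ell)$, where $f_{u,\tau}$ is a fixed convex combination of the functions of the $J$ rounds for $\tau$. By Lemma 2,

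$$
\Psi_0\ge(1-1/k)(1-3/k)(1-\varepsilon)L-o(1).
$$

Since $L\le k$, the lemma follows for large $q$. None of the events used depends on $G$ or $\mathcal C$. □

## 6. Construction of the Tools and Parts

Fix a layout as in Lemma 4. It is a finite object depending only on $\alpha,\varepsilon,k$, so it can be built into the reduction.

We first describe candidates by words. Put $s_1=\lceil\log_2D\rceil$, and identify the directions in $\mathcal D$ with distinct $s_1$-subsets of $[2s_1]$. The *word* of $S=(u,(\kappa,\varphi,\beta),y)$ has the following positions and symbols:

- at each basic tool, $1$ if it is a tool of $\beta$, and $0$ otherwise;
- at $(i,w_i)\in[t]\times\{0,1\}$, the symbol $\vartheta_{\kappa_i,w_i}(u_i)$;
- at $p\in[2s_1]$, the symbol $(y_e)_{e\ni p}$.

There are $gd+b$ positions, where $b=2t+2s_1=o(k^{2/3})$.

Let $(v,\ell)$ be a full site of direction $e=(w,\cdot)$. Its *address* is the partial word with $v_i$ at each $(i,w_i)$ and, at each $p\notin e$, the symbol common to all points of $\ell$. Every other direction contains some $p\notin e$. Hence the address determines the site, and a word extends it exactly when its candidate is a member.

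For $x\in U$, the *task* $(v,\ell,x)$ is this address together with the symbol $1$ at all tools of $x$. A candidate *performs* a task if its word extends the task. Equivalently, it is a member of the site and its block contains $x$. For each $a\in\Sigma_w$, exactly one block of $T_{j(a)}$ contains $x$. So each task is performed by exactly $6^t$ candidates.

If we took these words as modules, other sets of tools could also be useful. To prevent this, we take a product. Put

$$
s=4\lceil k^{3/4}\rceil,\quad c=2^{10}s,\quad\omega=\lfloor(k-gd-b)/c\rfloor,\quad\varepsilon'=2^{-13}\varepsilon .
$$

Let $\mathcal J$ be the family of all $s$-subsets of $[c]$, and let $W=|\mathcal J|\ge2^{10s}$. The *module of a tuple* $\mathbf S=(S_j)\in\mathcal S^{\mathcal J}$ consists of the following:

- for each position $i$, one tool named $(i,(S_j(i))_{j\in\mathcal J})$, where $S_j(i)$ is the symbol of $S_j$ at $i$;
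- for each $p\in[c]$, the *key* $(p,(S_j)_{j\ni p})$, which is a bundle of $\omega$ tools private to that name.

It has at most $k$ tools.

A *row* of direction $j$ is obtained by fixing all coordinates of a tuple except $S_j$. The *keys of the row* are the $c-s$ keys with $p\notin j$ shared by its tuples. They determine the row, and a tuple has all of them exactly when it lies on the row. On a row, each pair of a position and a symbol names a tool, obtained by writing that symbol in coordinate $j$.

For every row and every task we create a part. It uses the keys of the row and the tools named by the task. The module of a tuple on the row processes this part whenever $S_j$ performs the task. Put $B=|\mathcal S|^W/6^t$.

Let $Z$ be any set of at most $(1+\varepsilon')k\le2k$ tools. It *holds* a key if it contains the whole bundle. A row is *active* for $Z$ if $Z$ holds all its keys. The *trace* of $Z$ on a row is the set of pairs (position, symbol) whose tools lie in $Z$. Call $Z$ *overloaded* if it holds more than $c+s/4$ keys.

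**Lemma 5.** (1) If $Z$ is overloaded, its trace on any row lacks the symbol $1$ at $k^{9/10}$ or more basic tools.

(2) Otherwise there is a tuple $\mathbf S(Z)$ with the following property. Apart from at most $2^{-s}W$ *exceptional* rows, every active row passes through $\mathbf S(Z)$, and the trace of $Z$ on it is contained in the word of $S_j(Z)$, where $j$ is its direction.

Proof: (1) We have $\omega c=(\varepsilon+o(1))k$ and $k-\omega c\le gd+o(k)$. Outside its keys, $Z$ therefore has at most

$$
(1+\varepsilon')k-\omega(c+s/4)\le gd-(2^{-13}\varepsilon-o(1))k
$$

tools.

(2) Form a graph on the keys held by $Z$, joining two keys if they give different values to some coordinate. The keys of an active row form an independent set of size $c-s$. Its complement is a vertex cover of size at most $5s/4$, and so contains a minimal vertex cover of at most that size.

Branching on the two ends of an uncovered edge shows that there are at most $2^{5s/4}$ such minimal covers. The complement of each is a consistent set of keys, all of which belong to one tuple. Thus there are at most $2^{5s/4}$ tuples such that every active row passes through one of them.

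Two different tuples have together at least $c+s$ keys. So at most one tuple has fewer than $s/4$ keys not held by $Z$. Call it $\mathbf S(Z)$, choosing arbitrarily if there is none.

An active row through any other tuple has a direction containing $s/4$ prescribed elements of $[c]$. There are at most $(s/c)^{s/4}W=2^{-5s/2}W$ such directions. So at most $2^{-5s/4}W$ active rows miss $\mathbf S(Z)$.

Finally, consider a row of direction $j$ through $\mathbf S(Z)$ whose trace is not contained in the word of $S_j(Z)$. Then $Z$ contains a tool that differs from the corresponding tool of $\mathbf S(Z)$ in coordinate $j$ alone. Each tool does this for at most one $j$. Hence there are at most $2k$ such rows, and $2^{-5s/4}W+2k\le2^{-s}W$. □

**Proof of Theorem 2:** For fixed $k$, the numbers of candidates and tasks are $O(|V|^t)$, and $W$ is constant. So the construction takes polynomial time.

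(1) Every part uses $g'd+t+s_1+\omega(c-s)$ tools. This number lies between $g'd$ and $g'd+k-gd$. Hence the load is within $3\varepsilon$ of $\alpha$.

(2) Give weight $6^{-t}$ to the module of each tuple. Since each task is performed by $6^t$ candidates, this is a fractional cover of value $B$.

(3) Let $\chi$ be a proper 3-coloring. For each $t$-tuple $\sigma$ of permutations of the colors, let $\mathcal C_\sigma$ consist of the candidates $(u,(\kappa,\varphi,\beta),y)$ with

$$
\varphi_i=(\sigma_i\chi(u_i^0),\ \sigma_i\chi(u_i^1))\qquad(i\in[t]).
$$

These $6^t$ sets partition $\mathcal S$.

Each $\mathcal C_\sigma$ performs every task $(v,\ell,x)$. Indeed, the permuted colorings assign to $(v,w)$ one label $a\in\Sigma_w$, which is the projection of the above $\varphi$ for every owner. Take the block $\beta$ of $T_{j(a)}$ containing $x$, the class $\kappa=\kappa(a,\beta)$, the owner $u=\vartheta_{\kappa,w}^{-1}(v)$, and its $\varphi$. The type $(\kappa,\varphi,\beta)$ is demanded, so the site has the required member.

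Number the sets $\mathcal C_\sigma$ by the residues modulo $6^t$. Choose the tuples whose coordinates have numbers summing to a fixed residue. On every row they form one of the sets $\mathcal C_\sigma$, so their modules process all parts. For some residue there are at most $B$ of them.

(4) Let $G$ be far, and suppose that $zB$ sets $Z$, each of at most $(1+\varepsilon')k$ tools, process all parts. We may assume that $z\le k$.

For a row $\lambda$ of direction $j$, let $\mathcal C_\lambda$ consist of the candidates $S_j(Z)$, where $Z$ is not overloaded and $\mathbf S(Z)$ lies on $\lambda$. There are $W|\mathcal S|^{W-1}$ rows, and each tuple lies on $W$ of them. By (5.1),

$$
\mathbb E_\lambda|\mathcal C_\lambda|\le z|\mathcal S|/6^t\le(1+\gamma)zP|A|^tn.\tag{6.1}
$$

Say that $Z$ *touches* a pair of a row and a full site if the row is active for $Z$ and the trace contains the address. One $Z$ has at most $(2k)^c$ active rows, and touches at most $(2k)^b$ sites on each.

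Call a pair *bad* in either of two cases:

- it is touched by a non-overloaded $Z$ for which its row is exceptional;
- it is touched by more than $R$ overloaded sets.

Since $|\mathcal S|\le|A|^t\nu n\le|A|^tDn$, there are at least $W|\mathcal S|^W\ge WB$ pairs of a row and a site. So the fraction of bad pairs is at most

$$
k(2k)^b2^{-s}+k(2k)^{b+c}/R\le2^{-s/2}.
$$

Consider a pair of a row $\lambda$ and a full site which is not bad, and let $x\in U$. Some $Z$ processes the corresponding part, and hence touches the pair. If $Z$ is not overloaded, Lemma 5(2) gives a member in $\mathcal C_\lambda$ whose block contains $x$. Otherwise, by Lemma 5(1), $x$ lies in the thin set defined by the trace of $Z$, and there are at most $R$ such sets. Thus the members in $\mathcal C_\lambda$ nearly cover $U$.

It follows that $\Theta\,\mathbb E_\lambda\mathrm{fail}(\mathcal C_\lambda)\le\Theta2^{-s/2}\le1$. Apply Lemma 4 to each $\mathcal C_\lambda$, average, and use (6.1). This gives

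$$
(1+\gamma)z\ge(1-\varepsilon)L-10 .
$$

Since $L\ge(H(\alpha)-2\varepsilon)k$, we conclude that $z\ge(H(\alpha)-3\varepsilon)k$ for large $k$. □

## 7. Concluding Remarks

For large fixed $k$, the freedom to load any $k$ tools does not improve the leading term of the greedy guarantee, unless P = NP. The integrality gap needs no such assumption. It applies to the complete LP $(\bar Q)$, and therefore to every way of generating its columns.

These results are asymptotic. Our instances are very large, and the proof gives no useful bound for magazines with 12 to 80 slots. It therefore does not conflict with the computational experience in [1]. We have also not determined the second-order term of the threshold, or the threshold when each part uses a bounded number of tools and $k$ grows.
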